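\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{The cost exponent of slow artificial recirculation in a polygonal reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fern\'andez, Mart\'inez and Alvarez-V\'azquez found numerically that scheduling the recirculation pumps of a reservoir saves about $10\%$ of the cost of constant operation. We determine how far scheduling can go in a planar convex polygon whose deep corners are sharper than $\omega_*\approx146.3^\circ$, for quasi-static Stokes flow, negligible diffusion and a perfectly aerated upper layer. With any fixed set of pumps, reducing the oxygen deficit of the bottom layer to a small $\delta$ costs at least $c\,\delta^{-\max\{2,\sigma\}}$, where $\sigma$ is given by Moffatt's corner eigenvalue. Two generic reversible pumps attain this order, up to logarithms if $\sigma=2$. At constant rates the same two pumps leave a fixed deficit, and the results of a constant regime of large intensity $R$ can be matched at all times for a fraction of its cost of order exactly $1/R$. Finally, we recover the cost law as a limit of an isothermal case of the original Smagorinsky--eutrophication model.
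\end{abstract}

\section{Introduction: The price of oxygenation}

The deep water of a eutrophic reservoir loses its oxygen, while the water near the surface stays well aerated. One remedy is to pump water from upper collectors to lower injectors. Pumping is expensive, so a manager needs to know what a given water quality costs, and how much can be saved by varying the flow rates in time.

Fern\'andez, Mart\'inez and Alvarez-V\'azquez \cite{FMA} posed this as an optimal control problem. They studied the existence of optimal controls and, in a rectangular section, computed schedules that are $8$ to $10\%$ cheaper than a constant regime giving the same oxygen. Their work does not say which targets are attainable, how the cost depends on the target, or whether much larger savings are possible. Related pumping problems are surveyed in \cite{Gajardo}.

We answer these questions for slow, isothermal, nondiffusive flow under a perfectly aerated layer, in a convex polygon whose deep corners are sharper than Moffatt's angle $\omega_*\approx146.3^\circ$. For two reversible pumps with generic collector profiles, the least cost of leaving a deficit $\delta$ at the final time is of order
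\begin{equation}\label{law}
\delta^{-\max\{2,\sigma\}}\qquad(\delta\to0,\ \sigma\ne2),
\end{equation}
and no number of pumps gives a better exponent. The number $\sigma$ depends only on the corner angles. The walls impose the exponent $2$, and a corner sharper than about $81.9^\circ$ imposes a larger one. We also show that the relative saving over constant operation of these two pumps tends to $100\%$ as the intensity grows, and we find its rate.

Both obstacles are known in fluid mechanics. Steady Stokes flow in a corner has closed eddies \cite{Moffatt}, and oscillatory forcing can make them grow out of the corner \cite{BM}. The unmixed layer on a no-slip wall shrinks only like the inverse of time \cite{CL,Gouillart}, and a rigorous counterpart is known for linked-twist maps \cite{SS}. For $\sigma<2$ our lower bound is essentially that wall argument. It is also known, from experiments, computations and perturbation theory, that pulsation improves transport in source--sink flows and open cavities \cite{JA,Horner}.

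The closest control results are qualitative. Glass and Horsin \cite{GH} move a patch of Stokes fluid using arbitrary data on part of the boundary. Hu \cite{Hu} mixes a scalar by switching between two specially constructed velocity fields, without a rate. As far as we know, neither the corner exponent in (\ref{law}) nor a schedule of fixed pumps that attains the wall or corner rate has been obtained before. Our construction dilates a Moffatt eddy so that it carries its contents away from the corner, which was suggested by the growing eddies of \cite{BM}.

Section 2 formulates the problem and its slow limit. Section 3 studies the flows produced by the pumps. Section 4 contains the lower bound, the matching schedules and the comparison with constant pumping. Section 5 justifies the limit.

\section{Mathematical formulation of the control problem}

We describe in turn the domain, the flow, the oxygen, the control problem and its limit, indicating where we specialize \cite{FMA}. The letters $c,C$ denote positive constants that may depend on the domain and the pumps.

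\subsection{The physical domain}

Let $\Omega\subset\R^2$ be a bounded open convex polygon, with $x_2$ the height. We fix a line $x_2=h$ that meets $\Omega$ and contains no vertex. The control domain is $\Omega_C=\Omega\cap\{x_2<h\}$, and the vertices below the line are the \emph{deep corners}. We assume throughout that their angles are smaller than $\omega_*$, where $\omega_*\in(0,\pi)$ is defined by $\sin\omega_*/\omega_*=-\min_{t>0}(\sin t/t)$. Rectangles satisfy this assumption.

There are $N\ge1$ pumps. Their collectors $C^k\subset\{x_2>h\}$ and injectors $T^k\subset\{x_2<h\}$ are pairwise disjoint closed segments of $\partial\Omega$ containing no vertex. The profiles $\widetilde\varphi^k$ and $\varphi^k$ are smooth functions on $\partial\Omega$ with integral one. They are positive in the interior of $C^k$ and $T^k$, respectively, and zero elsewhere.

\subsection{The control variable and the hydrodynamic model}

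As in \cite{FMA}, the flow rates belong to
\[
\mathcal U_{ad}=\{\bg\in[H^1(0,T)]^N:\ \bg(0)=\mathbf 0,\ \|g^k\|_{H^1(0,T)}\le c_{ad}\ \forall k\},
\]
with $c_{ad}>0$. Both signs are allowed, so the pumps are reversible. We ignore thermal effects. The velocity solves the Smagorinsky system
\begin{equation}\label{smag}
\left\{\begin{array}{l}
\partial_t\bv+\nabla\bv\,\bv-\operatorname{div}\big(2\nu\,\mathbf e(\bv)+2\nu_{tur}|\mathbf e(\bv)|\mathbf e(\bv)\big)+\nabla\Pi=\mathbf 0,\quad\nabla\cdot\bv=0,\\[2pt]
\bv=\sum_kg^k(t)(\widetilde\varphi^k-\varphi^k)\mathbf n\ \text{ on }\partial\Omega,\qquad\bv(0)=\mathbf 0,
\end{array}\right.
\end{equation}
where $\mathbf e(\bv)$ is the symmetric gradient, $\mathbf n$ is the outer normal and $\nu,\nu_{tur}>0$.

\subsection{The eutrophication model}

In the five-species model of \cite{FMA} we take a common diffusivity $\mu>0$ and no respiration or mortality of phytoplankton. Given constants $0<P_0<P_1$, we consider the solutions with no zooplankton or detritus whose nutrient, phytoplankton and oxygen are
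\[
u^1=C_{nc}P_0w,\qquad u^2=P_1-P_0w,\qquad u^5=C_{oc}P_0(1-w).
\]
Here $C_{nc},C_{oc}>0$ are the stoichiometric constants, and $w$ is the relative oxygen deficit. Starting from an anoxic bottom layer, the five equations reduce by substitution to
\begin{equation}\label{oxy}
\left\{\begin{array}{l}
\partial_tw+\bv\cdot\nabla w-\mu\Delta w=-L(\bx)F(w),\qquad w(0)=\mathbf 1_{\Omega_C},\\[2pt]
w=w^k_{in}(t):=\int_0^t\rho_\epsilon(t-\epsilon-t')\gamma^k(t')\,dt'\ \text{ on }T^k,\\[2pt]
\partial_{\mathbf n}w=0\ \text{ on the rest of }\partial\Omega.
\end{array}\right.
\end{equation}
In this system:
\begin{itemize}
\item $L\ge0$ is the luminosity function, which is bounded;
\item $F(w)=C_{nc}w(P_1-P_0w)/(K_N+C_{nc}P_0w)$ with $K_N>0$, so $F(w)$ is comparable to $w$ on $[0,1]$;
\item $\gamma^k$ is the mean of $w$ over $C^k$, and $\rho_\epsilon$ is a smooth probability density supported in $[-\epsilon,\epsilon]$.
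\end{itemize}
The injected concentration is uniform over $T^k$, as in the numerical scheme of \cite{FMA}.

A \emph{state} is a weak solution of (\ref{smag})--(\ref{oxy}) with $\bv\in L^\infty(0,T;L^2)\cap L^3(0,T;W^{1,3})$, $w\in L^2(0,T;H^1)$ and $0\le w\le1$. States exist by standard arguments. The velocity is given by the Galerkin and monotonicity method \cite{Lions}. For given functions $\gamma^k$ with values in $[0,1]$, the maximum principle gives $0\le w\le1$, and Schauder's theorem applies because the convolution is compact. We do not need uniqueness.

\subsection{The optimal control problem}

We keep the cost of \cite{FMA}, $J(\bg)=\frac12\int_0^T(|\bg|^2+|\bg'|^2)\,dt$. Since the bottom layer is initially anoxic, we constrain its mean oxygen at the final time:
\[
(\mathcal P_T)\qquad\mathcal J_T(\delta)=\inf\Big\{J(\bg):\ \bg\in\mathcal U_{ad},\ \int_{\Omega_C}w(T)\,d\bx\le\delta\ \text{for some state}\Big\}.
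\]
The infimum of the empty set is $+\infty$.

\subsection{The slow pumping problem}

Let $\bV_k$ be the steady Stokes flow with boundary value $(\widetilde\varphi^k-\varphi^k)\mathbf n$. Then $\bV_k=\nabla^\perp\psi_k$, where $\nabla^\perp=(\partial_2,-\partial_1)$ and $\psi_k$ is biharmonic. The function $\psi_k$ is smooth on $\overline\Omega$ away from the vertices, and lies in $W^{2,\infty}(\Omega)$ by Lemma \ref{corner} below. We extend it to a compactly supported element of $W^{2,\infty}(\R^2)$.

A \emph{schedule} is a function $\bG\in[L^2(0,S)]^N$, for some $S\ge0$. Its \emph{volume} is $\ell(\bG)=\int_0^S|\bG|\,ds$. The field $\sum_kG^k(s)\bV_k$ has a bi-Lipschitz, area-preserving flow $\Phi_s$.

A particle is \emph{renewed} as soon as it is outside $\Omega_C$. It has then entered the aerated layer, or it has been sent there through a pipe. We set
\[
\mathcal N(\bG,s)=\{\bx:\ \Phi_{s'}(\bx)\in\Omega_C\ \ \forall s'\in[0,s]\},\qquad m(\bG,s)=|\mathcal N(\bG,s)|,
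\]
and omit $s$ when $s=S$. The set $\mathcal N(\bG,s)$ is open and does not depend on the extensions. With $S=1$ and $J_0(\bG)=\frac12\int_0^1|\bG|^2ds$, the slow pumping problem is
\[
(\mathcal P)\qquad\mathcal J(\delta)=\inf\{J_0(\bG):\ m(\bG)\le\delta\}.
\]
Section 5 shows in which sense it is the limit of $(\mathcal P_T)$. A change of the time parameter alters neither $\ell$ nor $m$, and it can make $|\bG|$ constant. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Jl}
\mathcal J(\delta)=\tfrac12\inf\{\ell(\bG)^2:\ m(\bG)\le\delta\}.
\end{equation}

\section{Mathematical analysis of the state equations}

At a vertex of angle $\omega=2\alpha$ we use polar coordinates in which $\Omega$ coincides locally with the wedge $W=\{r>0,\ |\theta|<\alpha\}$. The following result is classical. See \cite{Kondratiev,BR} for the expansion and \cite{Moffatt,Dauge,KMR} for the location of the roots.

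\begin{lemma}\label{corner}
Let $\omega<\pi$, and let $\psi\in H^2(W\cap\{r<r_0\})$ be biharmonic, with $\psi=\partial_{\mathbf n}\psi=0$ on the two sides. Then $D^2\psi$ is bounded near the vertex.

Suppose that $\omega<\omega_*$. Among the roots $\lambda\neq1$ of $\sin^2\lambda\omega=\lambda^2\sin^2\omega$ with positive real part, those of least real part are two simple roots $\lambda=p+iq$ and $\bar\lambda$, where
\begin{equation}\label{root}
\sin\lambda\omega=-\lambda\sin\omega,\qquad q>0,\qquad\pi<p\omega<2\pi.
\end{equation}
Let $\Psi=r^{1+\lambda}f(\theta)$, with
\[
f(\theta)=\cos((\lambda-1)\alpha)\cos((\lambda+1)\theta)-\cos((\lambda+1)\alpha)\cos((\lambda-1)\theta).
\]
There are $\varepsilon_0>0$ and a continuous real-linear functional $A=A(\psi)\in\mathbb C$ such that, for every $j\ge0$,
\begin{equation}\label{expansion}
D^j\big(\psi-\re(A\Psi)\big)=O(r^{1+p+\varepsilon_0-j})\qquad(r\to0).
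\end{equation}
\end{lemma}

We define $\sigma>0$ as \emph{the largest value of $p-1$ over the deep corners}. At a given deep corner we subtract a constant from $\psi_k$, so that the lemma applies, and write $A_k=A(\psi_k)$. The model fields $\bX_A=\nabla^\perp\re(A\Psi)$ satisfy
\begin{equation}\label{scaling}
\bX_A(\rho\bx)=\bX_{A\rho^\lambda}(\bx),\qquad\rho>0.
\end{equation}

The \emph{orbit} of a point, for a linear space of smooth fields on a domain, is the set reached from it by finitely many of their flows inside the domain. An orbit containing a point where the fields span $\R^2$ is open, by the inverse function theorem and because flows are local diffeomorphisms. If every orbit contains such a point, the domain is therefore a single orbit.

\begin{lemma}\label{model}
At a deep corner:
\begin{enumerate}
\item[(a)] $f(\pm\alpha)=f'(\pm\alpha)=0$, $f''(\pm\alpha)\ne0$, and $f\ne0$ on $(-\alpha,\alpha)$.
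\item[(b)] There is a nonempty bounded open set $Z\subset W$ such that $\re\Psi>0$ in $Z$ and $\re\Psi=0$ on $\partial Z$.
\item[(c)] $W$ is a single orbit of the fields $\bX_A$, $A\in\mathbb C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $f$ is even, $f(\alpha)=0$, and $f'(\alpha)=-\lambda\sin\omega-\sin\lambda\omega=0$. Since the cosine has only real zeros,
\[
f''(\alpha)=-4\lambda\cos((\lambda+1)\alpha)\cos((\lambda-1)\alpha)\neq0.
\]
With $H(\theta)=\tan\lambda\theta\,\tan\theta$ we have
\[
f(\theta)=2\cos\lambda\alpha\,\cos\alpha\,\cos\lambda\theta\,\cos\theta\,\big(H(\alpha)-H(\theta)\big).
\]
Here $H(0)=0$, while on $(0,\alpha]$ we have $\im H>0$ and $\re H/\im H=\sin2p\theta/\sinh2q\theta$. The derivative of this quotient has the sign of
\[
n(\theta)=p\cos2p\theta\,\sinh2q\theta-q\sin2p\theta\,\cosh2q\theta.
\]
Clearly $n(0)=0$, and the real and imaginary parts of (\ref{root}) give $n(\alpha)=0$. Moreover, $n'=-2|\lambda|^2\sin2p\theta\,\sinh2q\theta$ is first negative and then positive, because $\pi<p\omega<2\pi$. Hence $n<0$ on $(0,\alpha)$, and $H(\theta)\ne H(\alpha)$ for $0\le\theta<\alpha$.

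(b) By (a), $f$ has an argument $\vartheta(\theta)$ that extends continuously to $[-\alpha,\alpha]$. Since $\re\Psi=r^{1+p}|f|\cos(q\log r+\vartheta)$, we take $Z=W\cap\{|q\log r+\vartheta|<\pi/2\}$.

(c) Up to sign, $\det(\bX_1,\bX_i)=r^{2p}\im\big((1+\bar\lambda)\bar ff'\big)$. The last factor is analytic on $\R$, with leading term $-\frac q2|f''(\alpha)|^2(\theta-\alpha)^3$ at $\alpha$. Thus the fields span $\R^2$ outside finitely many rays. At any point of $W$, the angular component $-\re(A(1+\lambda)r^\lambda f)$ is nonzero for some $A$, by (a). So every orbit leaves these rays. \qed
\end{proof}

The set $Z$ is a Moffatt eddy. By (\ref{scaling}), turning the phase of $A$ dilates it. The next lemma shows that a slow dilation takes a whole region of water along.

\begin{lemma}\label{conveyor}
There are a compact set $U\subset W$ with nonempty interior, a number $\Lambda>1$ and a smooth function $A:[0,s_0]\to\mathbb C$ such that the flow of $\bX_{A(s)}$ carries $U$, within $W$, into the interior of $\Lambda U$.
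\end{lemma}

\begin{proof}
By Lemma \ref{model}(b) and Sard's theorem, $\bX_1$ has a nonconstant periodic trajectory in $Z$. Take a short transversal segment through one of its points $\bx_0$. For small $\varepsilon>0$, the field $\mathbf Y=\bX_1-\varepsilon\bx$ is also transversal to this segment, and its trajectory from $\bx_0$ has a first return $\bx_1$ to it. This arc and the segment $[\bx_1,\bx_0]$ form a Jordan curve, which encloses a compact set $U\subset W$.

The outward flux of $\mathbf Y$ through $\partial U$ is $-2\varepsilon|U|<0$, and the arc contributes nothing. Hence $\bx_1\ne\bx_0$, and $\mathbf Y$ crosses $[\bx_1,\bx_0]$ inwards. It follows that $U$ and its interior are forward invariant. The points of the open segment enter the interior at once, and those of the arc do so on passing $\bx_1$. So the flow of $\mathbf Y$ maps $U$ into its interior at any time $s_0$ greater than the return time.

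If $\mathbf y'=\mathbf Y(\mathbf y)$, then by (\ref{scaling}) the curve $\bx(s)=e^{\varepsilon s}\mathbf y(s)$ solves $\bx'=\bX_{A(s)}(\bx)$ with $A(s)=e^{\varepsilon s(1-\lambda)}$. We take $\Lambda=e^{\varepsilon s_0}$. \qed
\end{proof}

We now state what we require of two pumps. Let $\tau_k=\partial_{\mathbf n}^2\psi_k$ denote the wall shear.

\begin{definition}\label{nondeg}
Pumps $1$ and $2$ are \emph{nondegenerate} if the following hold.
\begin{enumerate}
\item[(H1)] At each point of $\Omega$, one of the numbers $(\bV_1\cdot\nabla)^j\psi_2$, $(\bV_2\cdot\nabla)^j\psi_1$, $j=1,2,3$, is nonzero.
\item[(H2)] If $\bx\in\partial\Omega\cap\{x_2\le h\}$ is neither a vertex nor an interior point of $T^1$ or $T^2$, then $\bx\notin T^k$ and $\tau_k(\bx)\ne0$ for some $k\in\{1,2\}$.
\item[(H3)] At each deep corner, $A_1$ and $A_2$ are linearly independent over $\R$.
\end{enumerate}
\end{definition}

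To see that these conditions are generic, fix a closed segment $I^k$ in the interior of $C^k$. Let $E^k$ be the Fr\'echet space of smooth functions on $\partial\Omega$ supported in $I^k$. For $e\in E^k$, let $\psi[e]\in H^2(\Omega)$ be the biharmonic function with trace $e$ and zero normal derivative. Adding $\psi[e]$ to $\psi_k$ adds the tangential derivative of $e$ to $\widetilde\varphi^k$. For small $e$ the result is again a collector profile.

The next proof uses the usual duality argument for Runge approximation, as in \cite{GH}. It needs one more step, because only the normal velocity can be varied.

\begin{lemma}\label{runge}
Let $B$ be a sufficiently small disc centred at a point of $\overline\Omega\setminus I^k$. Let $\Theta\in H^2(\Omega\cap2B)$ be biharmonic, with $\Theta=\partial_{\mathbf n}\Theta=0$ on $\partial\Omega\cap2B$. Then $\Theta$ is a limit in $H^2(\Omega\cap B)$ of functions $\psi[e]$, $e\in E^k$.
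\end{lemma}

\begin{proof}
Let $\mathcal F\in H^2(\Omega\cap B)'$ vanish on all the $\psi[e]$. Define $\chi\in H^2_0(\Omega)$ by $\int_\Omega\Delta\chi\,\Delta\phi=\mathcal F(\phi)$ for all $\phi\in H_0^2(\Omega)$. In the connected set $\Omega\setminus\overline B$ the function $\chi$ is biharmonic, and it is analytic up to the open sides \cite{MN}. Let $\hat e$ be a smooth extension of $e$, supported near $I^k$ and with zero normal derivative. Green's formula gives
\[
0=\mathcal F(\psi[e]-\hat e)=-\int_\Omega\Delta\chi\,\Delta\hat e=\int_{I^k}e\,\partial_{\mathbf n}\Delta\chi .
\]
Let $y$ be the distance to the line containing $I^k$. We have obtained $\chi=\partial_y\chi=\partial_y^3\chi=0$ on $I^k$.

Near an interior point of $I^k$, the Cauchy--Kovalevskaya theorem gives a harmonic function $u$ with $u=0$ and $\partial_yu=\frac12\partial_y^2\chi$ on $y=0$. The function $yu$ is biharmonic and has the same four Cauchy data as $\chi$, so $\chi=yu$ there. By analyticity, $\chi/y$ is harmonic throughout $\Omega\setminus\overline B$. It has zero Cauchy data on a piece of another side, where $y>0$. Hence $\chi=0$ in $\Omega\setminus\overline B$, and $\chi\in H_0^2(\Omega\cap2B)$.

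If $\zeta\in C_c^\infty(2B)$ equals one on $B$, then $\mathcal F(\Theta)=\mathcal F(\zeta\Theta)=\int_{\Omega\cap2B}\Delta\chi\,\Delta\Theta=0$. The Hahn--Banach theorem concludes the proof. \qed
\end{proof}

\begin{theorem}[Generic pumps are nondegenerate]\label{generic}
Let $N\ge2$, with arbitrary positions and profiles of the pumps. For a residual set of $(e_1,e_2)\in E=E^1\times E^2$, the functions $\psi_k+\psi[e_k]$ satisfy (H1)--(H3). In particular, an arbitrarily small smooth change of the two collector profiles makes pumps $1$ and $2$ nondegenerate.
\end{theorem}

\begin{proof}
Apply Lemma \ref{runge} to cubic polynomials at interior points, to the squared distance to the side at wall points, and to $\re(A\Psi)$ at deep corners. By local elliptic estimates and Lemma \ref{corner}, the linear maps sending $e\in E^k$ to the $3$-jet, the wall shear or the corner coefficient of $\psi[e]$ have dense range. Their targets are finite-dimensional, so they are onto. In particular, $\im(\bar A_1A_2)$ is a nonzero continuous polynomial on $E$, and (H3) holds on a dense open set.

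For the other conditions we use a standard transversality argument. Let $M$ be a manifold with $\dim M<n$. Let $\mathbf F$ be a smooth map from an open subset of $M\times E$ to $\R^n$ whose derivative in $E$ is onto at each zero. Then the projection of $\mathbf F^{-1}(0)$ to $E$ is meagre. Indeed, each zero has a neighbourhood $K\times E_0$, with $K$ compact and $E_0$ closed, near which this derivative is invertible on a fixed $n$-dimensional subspace $E'$. Over each translate of $E'$ these zeros lie in a manifold of dimension $\dim M$, whose projection has measure zero. So the zeros in $K\times E_0$ project onto a closed nowhere dense set, and countably many such neighbourhoods suffice.

We apply this to the following maps:
\begin{itemize}
\item $(\bV_1,\bV_2)\in\R^4$, on $\Omega$;
\item $((\bV_1\cdot\nabla)^j\psi_2)_{j=1,2,3}$ where $\bV_1\ne\mathbf 0$, and the same with the indices exchanged (these are three independent functionals of a $3$-jet);
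\item $(\tau_1,\tau_2)$, on the open sides minus $T^1\cup T^2\cup C^1\cup C^2$;
\item $\tau_2$ at each endpoint of $T^1$, and $\tau_1$ at each endpoint of $T^2$.
\end{itemize}
Outside a meagre set none of them vanishes, which gives (H1) and (H2). \qed
\end{proof}

\section{Mathematical analysis of the optimal control problem}

We first bound the cost of every schedule from below. We then construct schedules that attain the bound and compare them with constant pumping. We write $d$ for the distance to $\partial\Omega$.

\subsection{A lower bound for all schedules}

\begin{theorem}[Lower bound]\label{lower}
For any $N$ and any profiles there is $c>0$ such that, for all small $\delta$,
\[
\mathcal J(\delta)\ge c\,\delta^{-\max\{2,\sigma\}}.
\]
If $\sigma=2$, then $\mathcal J(\delta)\ge c\,\delta^{-2}\log^2(1/\delta)$.
\end{theorem}

\begin{proof}
Take a deep corner with $p-1=\sigma$, and a small sector $W\cap\{r\le r_0\}\subset\Omega_C$ away from the injectors. By (\ref{expansion}), $|D^j\psi_k|\le Cr^{\sigma+2-j}$ there for $j=2,3$. On the nearest side $\bV_k$ vanishes, and its normal component vanishes to second order. Along the perpendicular to that side, $r$ changes at most by the factor $\cos\alpha$. Taylor's formula therefore bounds $|\bV_k|$ by $Cr^\sigma d$, and its normal component by $Cr^{\sigma-1}d^2$.

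Put $Q=r^{\sigma-1}d$. Along any trajectory in the sector,
\[
|(\log r)'|+|(\log d)'|\le C|\bG|Q,\qquad\text{and hence}\qquad|(1/Q)'|\le C|\bG|.
\]
Let $\eta=c_1/(1+\ell(\bG))$, with $c_1$ a small constant. If initially $r<r_0/2$ and $Q\le\eta$, the second inequality gives $Q\le2\eta$ while the particle is in the sector. The first then shows that $r$ and $d$ change by a factor less than $2$. Such a particle is never renewed, so
\[
m(\bG)\ge c\int_0^{r_0/2}\min\{r,\eta r^{1-\sigma}\}\,dr\ge
\begin{cases}
c\,\eta,&\sigma<2,\\
c\,\eta\log(1/\eta),&\sigma=2,\\
c\,\eta^{2/\sigma},&\sigma>2.
\end{cases}
\]
The result follows from (\ref{Jl}). \qed
\end{proof}

\subsection{Schedules that attain the bound}

In this subsection pumps $1$ and $2$ are nondegenerate, and the others are switched off. Renewing one region may displace the water of another. We avoid this by undoing every motion. A \emph{loop} is a schedule whose final map $\Phi_S$ is the identity. For $D\subset\R^2$ we define
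\[
\kappa(D)=\inf\{\ell(\bG):\ \bG\text{ is a loop and }D\cap\mathcal N(\bG)=\emptyset\}.
\]
Thus $\kappa$ is monotone, and it vanishes on sets disjoint from $\Omega_C$.

\begin{lemma}\label{loops}
\begin{enumerate}
\item[(a)] $\kappa(D\cup D')\le\kappa(D)+\kappa(D')$.
\item[(b)] If a schedule $\bG$ carries $D$ into $D'$, then $\kappa(D)\le2\ell(\bG)+\kappa(D')$.
\item[(c)] If, under a constant $\bG$, each particle of $D$ lies in $D'$ at one of the times $0,s,\dots,ns$, then $\kappa(D)\le(n+1)\kappa(D')+2ns|\bG|$.
\item[(d)] $\kappa(K)<\infty$ for every compact set $K\subset\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), concatenate two loops. For (b), run $\bG$, then a loop for $D'$, and then $-\bG(S-\cdot)$, whose final map is $\Phi_S^{-1}$. Part (c) follows from (a) and (b) by induction on $n$.

For (d), note that $\bV_1\cdot\nabla\psi_2=-\bV_2\cdot\nabla\psi_1=\pm\det(\bV_1,\bV_2)$. By (H1), a short flow of $\bV_1$ or $\bV_2$ takes any point of $\Omega$ to one where this determinant is nonzero. So $\Omega$ is a single orbit. Each point can then be carried above the line $x_2=h$, and the same schedule does this for a neighbourhood of the point. Now use (a), (b) and compactness. \qed
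\end{proof}

\begin{lemma}[Renewal of a corner]\label{ring}
There are $\rho_0\in(0,1)$ and $C$ such that, at each deep corner,
\[
\kappa\big(\Omega\cap\{\rho/2\le r\le\rho,\ d\ge\eta\rho\}\big)\le C\rho^{-\sigma}\eta^{-1},\qquad0<\rho\le\rho_0,\quad0<\eta\le1.
\]
\end{lemma}

\begin{proof}
By (H3), for $A\in\mathbb C$ and $\rho\le1$ there is a vector $\bG(A,\rho)\in\R^2$ with
\[
G^1A_1+G^2A_2=A\rho^{1-\lambda},\qquad|\bG(A,\rho)|\le C|A|\rho^{1-p}\le C|A|\rho^{-\sigma}.
\]
By (\ref{expansion}) and (\ref{scaling}), the field it produces in coordinates dilated by $1/\rho$ is
\begin{equation}\label{blowup}
\rho^{-1}\sum_kG^k\bV_k(\rho\bx)=\bX_A(\bx)+O(|A|\rho^{\varepsilon_0}),
\end{equation}
in $C^2$ on compact subsets of $\overline W\setminus\{\mathbf 0\}$.

\emph{Step 1: the set $U$.} Take $U$, $\Lambda$ and $A(s)$ from Lemma \ref{conveyor}. By (\ref{blowup}), there is $\rho_1>0$ such that the schedule $\bG(A(s),\rho)$ carries $\rho U$ into $\Lambda\rho U$ for $\rho\le\rho_1$. Hence
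\[
\kappa(\rho U)\le C\rho^{-\sigma}+\kappa(\Lambda\rho U).
\]
If $\rho_1$ is small, the sets $\rho U$ with $\rho_1\le\rho\le\Lambda\rho_1$ lie in one compact subset of $\Omega$. Iterating, summing a geometric series and using Lemma \ref{loops}(d), we obtain $\kappa(\rho U)\le C\rho^{-\sigma}$.

\emph{Step 2: compact subsets of $W$.} Let $K\subset W$ be compact. By Lemma \ref{model}(c), $K$ is covered by finitely many closed discs, each of which is carried into the interior of $U$ by a piecewise constant choice of $A$. By (\ref{blowup}) the same holds for the dilated true fields when $\rho$ is small. So $\kappa(\rho K)\le C_K\rho^{-\sigma}$ for small $\rho$.

\emph{Step 3: the sides of $W$.} Let $\bx_0\in\partial W$ with $1/2\le|\bx_0|\le1$. Use coordinates $(\xi,y)$ centred at $\bx_0$, where $y$ is the distance to the side. A smooth solenoidal field that vanishes on the side has the form
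\begin{equation}\label{wall}
\xi'=y\,a(\xi,y),\qquad y'=y^2b(\xi,y),\qquad b(\xi,0)=-\tfrac12\partial_\xi a(\xi,0).
\end{equation}
Convergence of such fields in $C^2$ implies uniform convergence of $a$ and $b$.

For $\bX_A$ we have $a(\xi,0)=\pm\re(Af''(\alpha)r^{\lambda-1})$. Since $f''(\alpha)\ne0$ and $q\neq0$, we can choose $A$ so that $a(0,0)=0$ and $\partial_\xi a(0,0)<0$. On a suitable small box $|\xi|\le\xi_0$, $0\le y\le2y_0$, we then have
\[
0<b_0<b<b_1,\qquad a(\xi_0,y)<0<a(-\xi_0,y).
\]
These inequalities persist for the field (\ref{blowup}) when $\rho$ is small.

A particle starting at $|\xi|\le\xi_0$, $\eta\le y\le y_0$ cannot leave the box laterally, and $1/y$ decreases at a rate between $b_0$ and $b_1$. So it reaches $K=[-\xi_0,\xi_0]\times[y_0,2y_0]$ before time $1/(b_0\eta)$, and stays there for a time at least $s=1/(2b_1y_0)$. Apply Lemma \ref{loops}(c) with $D'=\rho K$, the constant $\bG(A,\rho)$ and $n\le C/\eta$. By Step 2, the set of these particles has $\kappa\le C\rho^{-\sigma}/\eta$.

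Finitely many boxes $|\xi|\le\xi_0$, $y\le y_0$, together with one compact subset of $W$, cover $W\cap\{1/2\le r\le1\}$. This proves the lemma. \qed
\end{proof}

\begin{lemma}[Renewal of the walls]\label{walls}
If $K\subset\overline\Omega$ is compact and contains no deep corner, then $\kappa(K\cap\{d\ge\eta\})\le C_K/\eta$ for $0<\eta\le1$.
\end{lemma}

\begin{proof}
Call a point of $\overline\Omega$ \emph{good} if this estimate holds on one of its neighbourhoods in $\overline\Omega$. Points above the line $x_2=h$ are good, and so are interior points, by Lemma \ref{loops}(d). Interior points of $T^1$ and $T^2$ are good, because a short reversed stroke carries a neighbourhood out of $\overline\Omega$. Points of a side close to a deep corner are good by Lemma \ref{ring}. Hence each open side contains a good point, and its other points, the \emph{bad} ones, form a relatively closed set. It suffices to show that this set is also open.

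Let $\bx_0$ be bad. By (H2), one of the fields $\bV_k$ has the form (\ref{wall}) on a box over a segment $I$ around $\bx_0$, with $|a|\ge c$. Suppose that an interior point $\bx_1$ of $I$ is good. Run $\pm\bV_k$, with the sign that moves particles from $\bx_0$ towards $\bx_1$. The derivative of $\log y$ with respect to $\xi$ is $b/a$, which is bounded. So a particle starting near $\bx_0$ with $\eta\le y\le2\eta$, for small $\eta$, keeps both $y$ and $|\xi'|$ comparable to $\eta$.

Before time $C/\eta$ this particle spends a time interval of length $c/\eta$ in the good neighbourhood of $\bx_1$, with $d\ge c\eta$. Lemma \ref{loops}(c), with $n$ bounded, gives $\kappa\le C/\eta$ for this layer of particles. Summing over the layers $2^j\eta\le y\le2^{j+1}\eta$ shows that $\bx_0$ is good, a contradiction. Thus all interior points of $I$ are bad. \qed
\end{proof}

\begin{theorem}[Two pumps attain the lower bound]\label{upper}
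If pumps $1$ and $2$ are nondegenerate and $\sigma\ne2$, then for all small $\delta$
\[
c\,\delta^{-\max\{2,\sigma\}}\le\mathcal J(\delta)\le C\,\delta^{-\max\{2,\sigma\}}.
\]
If they are nondegenerate and $\sigma=2$, then
\[
c\,\delta^{-2}\log^2(1/\delta)\le\mathcal J(\delta)\le C\,\delta^{-2}\log^4(1/\delta).
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{lower}. For small $\varepsilon>0$, put $r_n=2^{-n}\rho_0$ and $\eta_n=\varepsilon r_n^{-1-\sigma/2}$. Let $n_*$ be the last index with $\eta_n\le1$, and let
\[
\Sigma=\sum_{n=0}^{n_*}r_n^{1-\sigma/2}\ge c.
\]
At each deep corner we apply Lemma \ref{ring} with $(\rho,\eta)=(r_n,\eta_n)$, for $0\le n\le n_*$. At distance at least $\rho_0$ from the deep corners we apply Lemma \ref{walls} with $\eta=\varepsilon$. Concatenation gives a loop $\bG$ with
\begin{align*}
\ell(\bG)&\le\frac C\varepsilon+C\sum_{n\le n_*}\frac{r_n^{-\sigma}}{\eta_n}\le\frac{C\,\Sigma}\varepsilon,\\
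m(\bG)&\le C\varepsilon+C\sum_{n\le n_*}\eta_nr_n^2+Cr_{n_*}^2\le C\varepsilon\Sigma,
\end{align*}
where we have used $\eta_{n_*}\ge c$.

The sum $\Sigma$ is bounded if $\sigma<2$, and is $O(\log(1/\varepsilon))$ if $\sigma=2$. If $\sigma>2$, it is $O(\varepsilon^{(2-\sigma)/(2+\sigma)})$, so that $\ell(\bG)\le C\varepsilon^{-2\sigma/(2+\sigma)}$ and $m(\bG)\le C\varepsilon^{4/(2+\sigma)}$. In each case we choose $\varepsilon$ so that the bound on $m(\bG)$ equals $\delta$, and use (\ref{Jl}). \qed
\end{proof}

Table \ref{tab} gives rounded values of the exponents, obtained from (\ref{root}).

\begin{table}[!ht]
\centering
\begin{tabular}{lcccccc}
Sharpest deep corner&$120^\circ$&$90^\circ$&$81.9^\circ$&$60^\circ$&$45^\circ$&$30^\circ$\\ \hline
$\sigma$&$1.09$&$1.74$&$2.00$&$3.06$&$4.39$&$7.06$\\
Cost exponent&$2$&$2$&$2$&$3.06$&$4.39$&$7.06$
\end{tabular}
\caption{The exponent $\max\{2,\sigma\}$ for several geometries.}\label{tab}
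\end{table}

\subsection{Comparison with constant pumping}

The computations in \cite{FMA} look for the cheapest control that gives at least as much oxygen as a constant reference control, at every time. Let $\bc\in\R^N$ be a unit vector and $R>0$. The corresponding slow pumping problem is
\[
(\widehat{\mathcal P})\qquad\widehat{\mathcal J}(R\bc)=\inf\{J_0(\bG):\ m(\bG,s)\le m(R\bc,s)\ \ \forall s\in[0,1]\}.
\]
A control has \emph{fixed proportions} if it is a scalar function of time multiplied by a fixed vector. This covers constant controls and all controls that use a single pump.

\begin{theorem}[The saving from scheduling]\label{saving}
Let $N=2$, with nondegenerate pumps.
\begin{enumerate}
\item[(a)] There is $\delta_0>0$ such that $m(\bG)\ge\delta_0$ for every schedule with fixed proportions, whatever its volume.
\item[(b)] For each unit vector $\bc$ there are $c,C>0$ such that, for all large $R$,
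\[
\frac cR\le\frac{\widehat{\mathcal J}(R\bc)}{J_0(R\bc)}\le\frac CR.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A schedule parallel to the unit vector $\bc$ conserves $\psi_{\bc}=c^1\psi_1+c^2\psi_2$ along trajectories. At a deep corner, $A=c^1A_1+c^2A_2\ne0$ by (H3). Since $q\ne0$, there is a sequence $\rho\to0$ along which $A\rho^{1+\lambda}$ is real and positive. Along it, $\psi_{\bc}(\rho\bx)/(A\rho^{1+\lambda})\to\re\Psi$ uniformly on $\overline Z$, with $Z$ as in Lemma \ref{model}(b).

For one small $\rho$, the set $\rho Z\subset\Omega_C$ therefore contains a closed disc on which $\psi_{\bc}>\max_{\partial(\rho Z)}\psi_{\bc}$. The water in this disc never leaves $\rho Z$. The same disc works for all nearby $\bc$, and the unit circle is compact.

(b) Let $M(t)$ be the area not renewed after running the constant $\bc$ for a time $t$. Then $M$ is nonincreasing, $M\ge\delta_0$ and $m(R\bc,s)=M(Rs)$. By Theorem \ref{upper} there is a schedule $\bG_0$, of volume $\ell_0$, with $m(\bG_0)\le\delta_0$. For $R\ge2\ell_0$, define $\bG$ in three stages:
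\begin{itemize}
\item Up to time $\ell_0/R$, take $\bG=2R\bc$. Then $m(\bG,s)=M(2Rs)\le M(Rs)$.
\item Up to time $2\ell_0/R$, run $\bG_0$ with $|\bG|=R$. Then $m(\bG,s)\le M(2\ell_0)\le M(Rs)$.
\item Afterwards take $\bG=\mathbf 0$. Since areas are preserved, $m(\bG,s)\le m(\bG_0)\le M(Rs)$.
\end{itemize}
Thus $\bG$ is feasible and $J_0(\bG)=5\ell_0R/2$, whereas $J_0(R\bc)=R^2/2$.

Conversely, the field $\sum_kc^k\bV_k$ has zero total flux through $\partial\Omega_C$ and a nonzero normal component on an injector. It therefore points outwards somewhere, and $M(1)<|\Omega_C|$. A volume $\ell$ renews only points within distance $C\ell$ of $\partial\Omega_C$, and hence an area at most $C\ell$. So every feasible $\bG$ has $\int_0^{1/R}|\bG|\,ds\ge c$. The Cauchy--Schwarz inequality gives $J_0(\bG)\ge cR$. \qed
\end{proof}

\section{Passage to the limit in the coupled model}

We return to $(\mathcal P_T)$ and let $T\to\infty$. Only $\mu$ and $L$ depend on $T$. We assume that $\mu T\to0$ and that, for every small $\eta>0$,
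\begin{equation}\label{regime}
T\sup_{x_2\le h-\eta}L\to0,\qquad\mu\inf_{x_2\ge h+\eta}L\to\infty.
\end{equation}
Thus diffusion is negligible, the bottom is dark, and oxygenation in the upper layer is immediate. An example with the exponential light profile of \cite{FMA} is $\mu=T^{-2}$ and $L=T^{-1}e^{T(x_2-h)}$.

\begin{lemma}\label{limit}
In this regime, let $\bg_T\in\mathcal U_{ad}$ be a sequence with $TJ(\bg_T)$ bounded. Suppose that $\bG_T(s)=T\bg_T(Ts)$ converges weakly to $\bG$ in $[L^2(0,1)]^N$. Then any associated states satisfy $\int_{\Omega_C}w(T)\,d\bx\to m(\bG)$.
\end{lemma}

\begin{proof}
Constants are independent of $T$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. It suffices to prove the claim along a subsequence.

\emph{Step 1: the velocity.} Put $\boldsymbol\zeta=\sum_kg_T^k\bV_k$ and $\mathbf z=\bv-\boldsymbol\zeta$. We test (\ref{smag}) with $\mathbf z$. Since $\int\mathbf e(\boldsymbol\zeta):\mathbf e(\mathbf z)=0$ and $\mathbf e\mapsto|\mathbf e|\mathbf e$ is monotone,
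\[
\frac12\frac{d}{dt}\|\mathbf z\|^2+\nu\|\nabla\mathbf z\|^2\le C(|\bg_T'|+|\bg_T|^2)\|\nabla\mathbf z\|+C|\bg_T|\,\|\nabla\mathbf z\|^2.
\]
We have $|\bg_T|^2\le2J(\bg_T)\le C/T$. For large $T$ it follows that $\int_0^T\|\bv\|_{H^1}^2dt\le C/T$.

So $\bv_T(s)=T\bv(Ts)$ is bounded in $L^2(0,1;H^1)$. In its equation, the time derivative and both nonlinear terms carry a factor $1/T$ and tend to zero in distributions. Every weak limit of $T\mathbf z(Ts)$ thus solves the homogeneous Stokes problem, and vanishes. Extending $\mathbf z$ by zero, we obtain $\bv_T\rightharpoonup\sum_kG^k\bV_k$ in $L^2(0,1;H^1(\R^2))$.

\emph{Step 2: the upper layer.} Let $\chi(x_2)$ be smooth, equal to zero for $x_2\le h+\eta$ and to one for $x_2\ge h+2\eta$. Take $\eta$ so small that $\chi=1$ on the collectors, and let $L_*=\inf_{x_2\ge h+\eta}L$. Testing (\ref{oxy}) with $\chi^2w$ and using $0\le w\le1$ gives
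\[
\int_0^T\big(\mu\|\nabla(\chi w)\|^2+cL_*\|\chi w\|^2\big)dt\le C\int_0^T(\mu+\|\bv\|_{H^1})\,dt\le C.
\]
The trace inequality $\|\chi w\|^2_{L^2(\partial\Omega)}\le C\|\chi w\|\,\|\nabla(\chi w)\|$ then yields
\begin{equation}\label{trace}
\int_0^T\!\!\int_{C^k}w^2\le C(\mu L_*)^{-1/2}\to0.
\end{equation}
Since $\rho_\epsilon\in L^2$ is fixed, $\beta_T:=\max_k\sup_tw^k_{in}\to0$. Also $TL_*\to\infty$ and $\eta$ is arbitrary, so $w_T(s)=w(Ts)$ tends to zero in $L^2((0,1)\times(\Omega\setminus\Omega_C))$.

\emph{Step 3: transport.} Extend $Y_T=(w_T-\beta_T)_+^2$ by zero outside $\Omega$. For a smooth compactly supported $\phi\ge0$ on $[0,1]\times\R^2$, the function $2(w_T-\beta_T)_+\phi$ vanishes on the injectors. Using it as a test function gives, for $s_1<s_2$,
\begin{equation}\label{sub}
\Big[\int Y_T\phi\,d\bx\Big]_{s_1}^{s_2}\le\int_{s_1}^{s_2}\!\!\int Y_T(\partial_s\phi+\bv_T\cdot\nabla\phi)\,d\bx\,ds+\int_{s_1}^{s_2}\mathcal E_T\,ds,
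\end{equation}
where $\mathcal E_T\to0$ in $L^1(0,1)$. Indeed, the reaction has a favourable sign, and the convective term on the collectors tends to zero by (\ref{trace}). The choice $\phi=1$ on $\Omega$ bounds $\mu T\int_0^1\|\nabla(w_T-\beta_T)_+\|^2ds$, so the diffusion term containing $\nabla\phi$ is $O(\sqrt{\mu T})$.

If $\phi$ has compact support in $[0,1]\times\Omega_C$, we can also test with $\phi$ itself. By (\ref{regime}) and $\mu T\to0$, this gives (\ref{sub}) as an equality, with $w_T$ in place of $Y_T$.

For the respective test functions independent of $s$, these relations bound the variation in time of $\int Y_T\phi$ and $\int w_T\phi$. By Helly's theorem and a diagonal argument, we may assume that for every $s$
\[
Y_T(s)\rightharpoonup Y(s)\ \text{in }L^2(\R^2),\qquad w_T(s)\rightharpoonup\bar w(s)\ \text{in }L^2(\Omega_C).
\]
The functions and their supports are uniformly bounded, so both convergences are strong in $L^2(0,1;H^{-1})$. By Step 1, we can pass to the limit in both relations.

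By mollification, the limit relations hold for $\phi=\phi_0\circ\Phi_s^{-1}$, with $0\le\phi_0\in C_c^\infty(\R^2)$ in the first and $0\le\phi_0\in C_c^\infty(\mathcal N(\bG))$ in the second. For each $s$ we obtain
\[
Y(1)\circ\Phi_1\le Y(s)\circ\Phi_s\ \text{ a.e. in }\R^2,\qquad\bar w(1)=1\ \text{ a.e. in }\Phi_1(\mathcal N(\bG)).
\]

\emph{Step 4: conclusion.} By Step 2, $Y(s)=0$ a.e. outside $\Omega_C$ for a countable dense set of times. Hence $Y(1)=0$ a.e. outside $\Phi_1(\mathcal N')$, where $\mathcal N'$ is the set of points whose trajectories stay in $\overline\Omega_C$.

If $\bx\in\mathcal N'\setminus\mathcal N(\bG)$, then $\Phi_s(\bx)\in\partial\Omega_C$ for some $s$. Since $\Omega_C$ is convex and $\Phi_s$ is bi-Lipschitz, $\bx$ is not a density point of $\mathcal N'$. Thus $\mathcal N'\setminus\mathcal N(\bG)$ has measure zero, and $w_T(1)\to0$ in $L^2$ outside $\Phi_1(\mathcal N(\bG))$. It follows that $\int_{\Omega_C}w_T(1)\to|\Phi_1(\mathcal N(\bG))|=m(\bG)$. \qed
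\end{proof}

\begin{theorem}[The cost in the coupled model]\label{full}
Assume $\mu T\to0$ and (\ref{regime}). For any pumps and every $\delta>0$,
\[
\mathcal J(\delta)\le\liminf_{T\to\infty}T\mathcal J_T(\delta)\le\limsup_{T\to\infty}T\mathcal J_T(\delta)\le\mathcal J(\delta/2).
\]
Hence both limits obey the lower bound of Theorem \ref{lower}. If pumps $1$ and $2$ are nondegenerate, they obey the two-sided bounds of Theorem \ref{upper}, and $(\mathcal P_T)$ is feasible for large $T$.

If $N=2$, the pumps are nondegenerate and $\delta<\delta_0$, let $\mathcal J_T^{fix}(\delta)$ be the infimum in $(\mathcal P_T)$ over controls with fixed proportions. Then $\mathcal J_T(\delta)/\mathcal J_T^{fix}(\delta)\to0$.
\end{theorem}

\begin{proof}
With $\bG_T(s)=T\bg_T(Ts)$ we have
\[
TJ(\bg_T)=J_0(\bG_T)+\frac1{2T^2}\int_0^1|\bG_T'|^2ds.
\]
Given feasible controls with $TJ(\bg_T)$ bounded, a subsequence of $\bG_T$ has a weak limit $\bG$. Lemma \ref{limit} gives $m(\bG)\le\delta$, and weak lower semicontinuity of $J_0$ gives the first inequality.

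Now let $m(\bG)\le\delta/2$. Choose $\bG_T\in[C_c^\infty(0,1)]^N$ converging to $\bG$ in $L^2$ so slowly that $\|\bG_T'\|_{L^2}/T\to0$. The controls $\bg_T(t)=\bG_T(t/T)/T$ satisfy $TJ(\bg_T)\to J_0(\bG)$. For large $T$ they belong to $\mathcal U_{ad}$, and they are feasible by Lemma \ref{limit}. This gives the last inequality.

Finally, weak limits of schedules with fixed proportions have fixed proportions. If $T\mathcal J_T^{fix}(\delta)$ were bounded along a sequence, we would obtain such a schedule with $m(\bG)\le\delta<\delta_0$, contradicting Theorem \ref{saving}(a). \qed
\end{proof}

\begin{remark}
The lower bounds hold in particular for one-way pumps, such as those in the computations of \cite{FMA}. Our upper bounds use reversal, and we do not know whether one-way pumps attain the same exponent. We also leave open the exact power of the logarithm when $\sigma=2$. In Theorem \ref{full} the limit $T\to\infty$ is taken before $\delta\to0$. It makes no claim about fixed diffusivity, buoyant flows or three-dimensional reservoirs. \qed
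\end{remark}

\end{document}
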